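# On the Sufficiency of Efficiently Computable Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Wolsey, and Yıldız proved that, under a natural condition, every cut for continuous variables is dominated by one from a cut-generating function. Their function is the value of a linear program. We ask whether efficiently computable subadditive functions are likewise sufficient for integer variables. Assuming that one-way functions secure against circuits exist, we show that they are not, even approximately. There are one-row corner polyhedra with $n$ variables on which subadditive functions with polynomial-size circuits leave a gap of a factor $2^n$. This holds whether all of them are applied at once or polynomially many are applied in succession, and even if they are tailored to the instance at no cost. Under the same assumption, a factor $n^{1/25}$ remains for half-integral tableaux. Some assumption is necessary, since the gap vanishes if $\mathrm{NP}\subset\mathrm{P/poly}$. For continuous variables we construct, unconditionally, facets that are generated by only one minimal function. That function is NP-hard to evaluate, and its lattice-free set has no linear or semidefinite formulation of polynomial size.

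**Keywords:** Integer Programming, Corner Polyhedron, Subadditive Duality, Circuit Complexity
**Mathematics Subject Classification:** 90C10, 90C11, 68Q17

## 1 Introduction

Let $R=[r_1,\dots,r_n]$ be a $q\times n$ matrix and let $S\subset\mathbb R^q$ be a closed set that misses the origin. This paper is about cuts $c^\top x\ge 1$ for the sets

$$X(R,S):=\{x\in\mathbb R^n_+: Rx\in S\},\qquad Y(R,S):=\{y\in\mathbb Z^n_+: Ry\in S\}. \tag{1}$$

In either model, a *cut-generating function* assigns a coefficient to every vector of $\mathbb R^q$ so that the resulting cut is valid for all $R$. It is *minimal* if no other such function lies below it. As usual, functions for the integer model are taken to be nonnegative. The central case is the corner relaxation $S=b+\mathbb Z^q$ with $b\notin\mathbb Z^q$.

Several theorems say that cut-generating functions lose nothing. [CWY15] proves this for $X(R,S)$ when $S\subset\operatorname{cone}R$, answering a question of [CCD+15]. For rational corner relaxations with integer variables it goes back to Gomory and Johnson [GJ72]. One may even restrict to continuous functions [BCDP19] and, for one row, to two-slope functions [KZ18]. These functions depend on the cut that they reproduce. Since a cut-generating function is meant to serve as a formula, one wants to know whether it can also be evaluated efficiently. For continuous corner relaxations the construction in [CWY15] achieves this: there the hypothesis means $\operatorname{cone}R=\mathbb R^q$, and the function is $r\mapsto\min\{c^\top x: Rx=r,\ x\ge0\}$.

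For integer variables, [BS19] asks whether cut-generating functions can be both good and efficient, and proposes an efficient family. The negative results known to us concern particular representations or particular functions. Lattice-free sets with few facets are insufficient [ABP18], but a set with exponentially many facets can have a very simple gauge. Chvátal functions suffice [BJ82] and can require exponential size [Pud97], but they are built from a restricted list of operations. The value function of a group problem is hard even after preprocessing [BN90], but many other functions generate the same cut. We give a lower bound for all subadditive functions, however they are represented.

We call $\pi:\mathbb R^q\to[0,1]$ a *subadditive function for $b+\mathbb Z^q$* if it is $\mathbb Z^q$-periodic and

$$\pi(0)=0,\qquad \pi(b)=1,\qquad \pi(r+r')\le\pi(r)+\pi(r')\quad\text{for all } r,r'.$$

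The bound $\pi\le1$ is harmless, because truncation at $1$ preserves the other properties. These functions generate valid cuts for $Y$. The minimal functions are exactly those that also satisfy $\pi(r)+\pi(b-r)=1$ [GJ72]. Some such structure must be required, since a table of the coefficients of a cut, completed by the value $1$ elsewhere, is already a cut-generating function.

An *instance* is a rational triple $I=(R,b,c)$ with $c>0$ and $Y:=Y(R,b+\mathbb Z^q)\ne\emptyset$. Let $|I|$ be its encoding length and $\operatorname{opt}(I):=\min\{c^\top y:y\in Y\}$. Let $N$ be the least common denominator of $R$ and $b$, and let $G$ be the group generated by the columns modulo $\mathbb Z^q$. Elements of $G$ are written as numerators over $N$, in binary. We consider two ways of using functions of size $t$.

*All at once.* A subadditive function has *size at most $t$* if a Boolean circuit with at most $t$ gates evaluates it on $G$ with error at most $1/10$. The *closure bound* is the infimum of $c^\top y$ over the points of $\mathbb R^n_+$ that satisfy the cuts of all these functions.

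*In succession.* A *derivation* starts from the system $NRy-Nw^++Nw^-=Nb$ in nonnegative integer variables. Given the current system $Ax=d$, a step chooses a rational matrix $U$ with any number $q'$ of rows, a subadditive function $\pi$ for $Ud+\mathbb Z^{q'}$, and a positive integer $D$. For example, $U$ may consist of rows of a basis inverse. With $F(z):=\lceil D\pi(Uz)\rceil$, the step appends the equation

$$\textstyle\sum_jF(A_j)x_j-x'=D, \tag{2}$$

where $x'$ is a new nonnegative integer variable. If $D$ clears the denominators of the numbers $\pi(UA_j)$, this is the usual cut. The size of the step is the encoding length of $U$ and $D$ plus the size of a circuit that computes $F(z)$ from $Uz \bmod \mathbb Z^{q'}$. The *derivation bound* is the best linear programming bound on $c^\top y$ reached by steps of total size at most $t$.

Let $z_t(I)$ be the larger of these two bounds. Only evaluation is charged here. Finding a function and verifying that it is subadditive are free, so the usual argument from $\mathrm{NP}\ne\mathrm{coNP}$ does not apply. We use the following hypothesis, which says that Craig interpolants do not always have small circuits [Mun84].

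**(H)** *There are disjoint sets $L_0^m,L_1^m\subset\{0,1\}^m$, $m\ge1$, accepted by nondeterministic circuits of polynomial size, such that no family of deterministic circuits of polynomial size outputs $0$ on $L^m_0$ and $1$ on $L^m_1$.*

It holds if one-way functions secure against circuits exist. It also holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subset\mathrm{P/poly}$ (Remark 2.1). Our main result is the following.

**Theorem 1.1.** *Assume (H). For every polynomial $p$ there are infinitely many instances with one row such that*
$$\operatorname{opt}(I)\ \ge\ 2^n\,z_{p(|I|)}(I).$$

These instances have large denominators, and $S$ varies with the instance. A polynomial gap survives when either feature is removed.

**Theorem 1.2.** *Assume (H). For every polynomial $p$, each of the following classes contains infinitely many instances with $\operatorname{opt}(I)\ge n^{1/25}z_{p(|I|)}(I)$:*

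1. *instances in which all entries of $R$ and $b$ lie in $\{0,\frac12\}$;*
2. *instances with one row and $S=\frac12+\mathbb Z$.*

In the first class a single Gomory cut comes within a factor $n$ (Remark 3.4), so only the exponent can be improved. The next proposition shows that an unconditional proof of either theorem would give $\mathrm{NP}\not\subset\mathrm{P/poly}$. We do not know whether that weaker hypothesis can replace (H).

**Proposition 1.3.** *If $\mathrm{NP}\subset\mathrm{P/poly}$, there is a polynomial $p$ such that, for every instance, $\operatorname{conv}Y$ is described by $y\ge0$ and cuts from minimal functions of size at most $p(|I|)$.*

Finally we return to continuous variables. The function of [CWY15] is efficient but need not be minimal, and making it minimal can destroy its efficiency. The set $S$ below is a corner relaxation scaled by two.

**Theorem 1.4.** *Let $k\ge2$, $q=k^2$, and $S=(1,\dots,1)+2\mathbb Z^q$. There is an explicit integer matrix $R$ with $4k^2-2k$ columns and $\operatorname{cone}R=\mathbb R^q$, and a facet of $\operatorname{conv}X(R,S)$, with the following properties.*

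1. *Exactly one minimal cut-generating function generates the facet. Evaluating it, with $k$ part of the input, is NP-hard.*
2. *Exactly one maximal $S$-free convex set generates the facet. Its linear extended formulations have size $2^{\Omega(k)}$, and its semidefinite ones have size $2^{k^{\Omega(1)}}$.*

## 2 Proof of the Main Theorem

We write $[n]:=\{1,\dots,n\}$ and drop the index $m$ from $L^m_0,L^m_1$. A *separator* is a circuit that outputs $0$ on $L_0$ and $1$ on $L_1$.

**Remark 2.1.** *Each of the two assumptions stated after (H) implies (H).*

*Proof.* For a language in $\mathrm{NP}\cap\mathrm{coNP}$ without polynomial-size circuits, take the language and its complement.

For one-way functions we use Naor's commitment scheme [Nao91]. By [HILL99] there is a generator $g:\{0,1\}^k\to\{0,1\}^{3k}$ that is pseudorandom against polynomial-size circuits. Since $2^{2k}<2^{3k}$, some string $\theta$ is not of the form $g(s)\oplus g(s')$. Let $L_0$ be the image of $g$ and let $L_1:=\theta\oplus L_0$. Suppose a separator $C$ accepts a uniform string with probability $\alpha$. Then $C$ distinguishes $g$ from uniform with advantage $\alpha$, and $C(\theta\oplus\cdot)$ does so with advantage $1-\alpha$. One of these is at least $1/2$. ■

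For $c\ge0$ define
$$h_c(r):=\min\{c^\top y: y\in\mathbb Z^n_+,\ Ry\in r+\mathbb Z^q\},$$
with value $+\infty$ when there is no such $y$. Thus $\operatorname{opt}(I)=h_c(b)$. We say that $I$ *encodes* $(L_0,L_1)$ through a map $u:\{0,1\}^m\to\mathbb Q^q$ if

$$h_c(u(\xi))\le1\ \text{ for }\xi\in L_0,\qquad h_c(b-u(\xi))\le1\ \text{ for }\xi\in L_1. \tag{3}$$

In both cases $u(\xi)$ represents an element of $G$.

The next lemma is an interpolation argument in the sense of [Kra97, Pud97]. Combining interpolation with cryptography is an idea of [KP98], and composing the steps of a cutting-plane method into a dual function goes back to [Wol81].

**Lemma 2.2.** *Suppose $I$ encodes $(L_0,L_1)$ through a map computed by a circuit of size $t_0$. If $z_t(I)>4$, there is a separator of size polynomial in $|I|+t+t_0$.*

*Proof.* Suppose first that the closure bound exceeds $4$. Let $W$ be the set of vectors $(\pi(r_j))_{j\in[n]}$, where $\pi$ ranges over the subadditive functions of size at most $t$. It is nonempty, since the bound is positive.

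We claim that $\operatorname{conv}W$ meets $\{a:a<c/4\}$. Otherwise a separating hyperplane gives a nonzero $y\ge0$ with $a^\top y\ge c^\top y/4$ for all $a\in W$. Scaled so that $c^\top y=4$, this point satisfies all the cuts, a contradiction.

By Carathéodory's theorem, some convex combination $\bar\pi$ of at most $n+1$ of the functions satisfies $\bar\pi(r_j)<c_j/4$ for all $j$. Subadditivity and periodicity give $\bar\pi\le h_c/4$. By (3),
$$\bar\pi(u(\xi))\le\tfrac14\ \text{ on }L_0,\qquad \bar\pi(u(\xi))\ge\bar\pi(b)-\bar\pi(b-u(\xi))\ge\tfrac34\ \text{ on }L_1.$$
Run the circuits of these functions on $u(\xi)$ and clip their outputs to $[0,1]$. Combine the outputs using weights rounded to within $1/(10(n+1))$. The result is within $1/5$ of $\bar\pi(u(\xi))$, so comparing it with $1/2$ gives a separator.

Now suppose that a derivation of size at most $t$ reaches a bound above $4$. For each system $Ax=d$ of the derivation we compute an integer vector $v=v(\xi)$ with the following property. There is an integer vector $x\ge0$ of cost at most $1$ such that

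$$Ax=v\ \text{ if }\xi\in L_0,\qquad Ax=d-v\ \text{ if }\xi\in L_1. \tag{4}$$

Here all variables other than $y$ have cost zero. Initially $v:=Nu(\xi)$ works by (3). When (2) is appended, we append the entry $F(v)$ to $v$. The function $F$ is subadditive and integer-valued, with $F(0)=0$ and $F(d)=D$. To preserve (4), set
$$x':=\textstyle\sum_jF(A_j)x_j-F(v)\ \ge\ 0$$
if $\xi\in L_0$, and
$$x':=\textstyle\sum_jF(A_j)x_j+F(v)-D\ \ge\ F(d-v)+F(v)-F(d)\ \ge\ 0$$
if $\xi\in L_1$.

The final system has polynomial encoding length, and its vector $v(\xi)$ is computed by a circuit of polynomial size. Test by linear programming whether $Ax=v(\xi)$ has a real solution $x\ge0$ of cost at most $1$. For $\xi\in L_0$ it does. For $\xi\in L_1$ it does not, since adding such a solution to the one in (4) would solve $Ax=d$ at cost at most $2$. This test yields a separator of polynomial size. ■

To build instances we use the standard translation of circuits into exact cover. An *exact cover system* is a $0/1$ matrix $M$ with no zero column. Its *solutions* are the nonnegative integer vectors $\omega$ with $M\omega=\mathbf 1$, and they are all binary. We regard each row as a set of columns.

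Given a circuit, introduce columns $(w,0)$ and $(w,1)$ for each wire $w$, and one column for each input pattern of each gate. The rows are:

- the set $\{(w,0),(w,1)\}$ for each wire $w$;
- for each gate, incident wire $w$, and bit $\beta$, the column $(w,1-\beta)$ together with the patterns of the gate that give $w$ the value $\beta$;
- the singleton $\{(w,1)\}$ for the accepting wire $w$.

This system has linearly many rows and columns, and its solutions correspond to the accepting computations.

*Proof of Theorem 1.1.* Take a pair as in (H), and let $M_0,M_1$ be the exact cover systems of its two circuits. Let $D_0$ select the columns $(w,1)$ of the $m$ input wires of the first circuit. Let $D_1$ select the columns $(w,0)$ of the $m$ input wires of the second. As $\omega$ ranges over the solutions of the respective system, $D_0\omega$ ranges over $L_0$ and $D_1\omega$ ranges over $\mathbf 1-L_1$. Put

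$$M:=\begin{pmatrix}1&0&0\\0&M_0&0\\0&0&M_1\\0&D_0&D_1\end{pmatrix},\qquad d:=\begin{pmatrix}0\\ \mathbf 1\\ \mathbf 1\\ \mathbf 1\end{pmatrix},\qquad v(\xi):=\begin{pmatrix}0\\ \mathbf 1\\ 0\\ \xi\end{pmatrix}.$$

Since $L_0\cap L_1=\emptyset$, the system $My=d$ has no nonnegative integer solution. On the other hand, $My=v(\xi)$ has a binary solution for $\xi\in L_0$, and $My=d-v(\xi)$ has one for $\xi\in L_1$.

Let $M$ have $\ell$ rows and $n$ columns. Set $B:=4n2^n$ and $\varphi(z):=B^{-\ell}\sum_{i=1}^\ell z_iB^{i-1}$. Define a one-row instance $I_m$ and a map $u$ by
$$r_j:=\varphi(Me_j),\qquad b:=\varphi(d),\qquad c_j:=1/n,\qquad u(\xi):=\varphi(v(\xi)).$$
We have $0<b<1$, and $Y\ne\emptyset$ because $r_1=B^{-\ell}$. Binary vectors have cost at most $1$, so (3) holds. Both $|I_m|$ and the circuit size of $u$ are polynomial in $m$.

Suppose $y\in Y$ and $\sum_jy_j<B$. The entries of $My$ are then digits in base $B$, so $\varphi(My)\in[0,1)$. Hence $\varphi(My)=b$ and $My=d$, which is impossible. Therefore $\operatorname{opt}(I_m)\ge B/n=4\cdot2^n$.

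If $z_{p(|I_m|)}(I_m)>4$ held for all large $m$, Lemma 2.2 would contradict (H). So $z_{p(|I_m|)}(I_m)\le4$ for infinitely many $m$. ■

**Remark 2.3.** The same instances limit subadditive duality [Wol81] with no periodicity or sign condition. Let $F:\mathbb Z\to\mathbb R$ be subadditive with $F(0)=0$ and $F(Nr_j)\le c_j$ for all $j$. The representations of $u(\xi)$ and $b-u(\xi)$ above are exact equalities. Hence $F(Nu(\xi))\le1$ on $L_0$ and $F(Nu(\xi))\ge F(Nb)-1$ on $L_1$. If the dual value $F(Nb)$ exceeds $2$, any circuit that tests $F(z)\le1$ for $0\le z<N$ therefore yields a separator. The optimum is at least $4\cdot 2^n$.

The converse uses a symmetrization step. Steps of this kind appear in [BHM18, KZ18].

*Proof of Proposition 1.3.* The polyhedron $\operatorname{conv}Y$ has recession cone $\mathbb R^n_+$, and its vertices have entries below $N$. It is therefore described by $y\ge0$ and inequalities $a^\top y\ge1$ with $a\ge0$ of polynomial encoding length. Fix one of them. Then $g:=\min\{h_a,1\}$ is a subadditive function for $b+\mathbb Z^q$ with $g(r_j)\le a_j$. Define
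$$\pi(r):=\begin{cases}g(r)&\text{if }g(r)<\frac12,\\ 1-g(b-r)&\text{if }g(b-r)<\frac12,\\ \frac12&\text{otherwise.}\end{cases}$$
Since $g(r)+g(b-r)\ge1$, the first two cases are exclusive and $\pi\le g$. Also $\pi$ is periodic and nonnegative, $\pi(0)=0$, and $\pi(r)+\pi(b-r)=1$.

By this symmetry, subadditivity amounts to $\pi(r)+\pi(r')+\pi(r'')\ge1$ whenever $r+r'+r''=b$. This is clear if two of the terms are at least $\frac12$. Otherwise we may assume $\pi(r),\pi(r')<\frac12$, so that they equal $g(r),g(r')$. Then
$$\pi(r'')=1-\pi(r+r')\ge1-g(r+r')\ge1-\pi(r)-\pi(r').$$
So $\pi$ is minimal, and its cut dominates $a^\top y\ge1$. It is evaluated on $G$ by solving two integer programs. If $\mathrm{NP}\subset\mathrm{P/poly}$, circuits of polynomial size do this exactly. ■

## 3 Half-Integral Data

Section 2 used large denominators to force exactly one column to be chosen from each row of an exact cover system. Modulo two, we can only force an odd number. We now construct a parity system in which every cheap solution nevertheless represents a sum of a few true solutions.

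We store a Reed–Solomon codeword as a table of sets and constrain their power sums in characteristic two. This device comes from the polynomial-factor hardness proof for the closest vector problem in [Ope26], which we cite from memory. No statement of that work is used.

Let $\mathbb F$ be a finite field of characteristic two, and let $k,h$ be positive integers. Let $e$ be the least power of two exceeding $2kh^2$, and put $\ell_0:=2e+2h\le10kh^2$. A *table* $T$ assigns a set $T(x)\subset\mathbb F$ to each $x\in\mathbb F$. For $a\in\mathbb F$ and $\delta\in\{0,1\}$, we say that $T$ is *pinned to $\delta$ at $a$* if, for every $0\le\ell\le\ell_0$, the function
$$x\mapsto\sum_{z\in T(x)}(z-\delta)^\ell$$
is given by a polynomial in $\mathbb F[X]$ of degree at most $k\ell$ that is divisible by $(X-a)^\ell$. Here $0^0=1$.

Pinning is an $\mathbb F_2$-linear condition on the incidence vector of $T$. The case $\ell=0$ says that the parity of $|T(x)|$ does not depend on $x$. If $Q$ is a polynomial with $\deg Q\le k$ and $Q(a)=\delta$, the table $x\mapsto\{Q(x)\}$ is pinned to $\delta$ at $a$.

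**Lemma 3.1.** *Let $T$ be pinned to $0$ at $a$ and let $T'$ be pinned to $1$ at $a$. Let $P\subset\mathbb F$ be nonempty, with $|T(x)|,|T'(x)|\le h$ for all $x\in P$. Then $T(x)\cap T'(x)\ne\emptyset$ for at most $20k^2h^3$ points $x\in P$.*

*Proof.* Define $\mathbb F$-linear maps $\Lambda,\Lambda'$ from the polynomials in $Z$ of degree at most $\ell_0$ to $\mathbb F[X]$. The map $\Lambda$ sends $Z^\ell$, and $\Lambda'$ sends $(Z+1)^\ell$, to the polynomial provided by the respective pinning condition. For every $f$ in their domain,
$$\Lambda(f)(x)=\sum_{z\in T(x)}f(z),\qquad\Lambda'(f)(x)=\sum_{z\in T'(x)}f(z),$$
and both images have degree at most $k\deg f$. Modulo $(X-a)^e$, the map $\Lambda$ vanishes on multiples of $Z^e$, and $\Lambda'$ vanishes on multiples of $(Z+1)^e=Z^e+1$.

Let $s:=\max_{x\in P}|T(x)|$ and $s':=\max_{x\in P}|T'(x)|$. We may assume that both are positive. Consider the Hankel matrices
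$$C:=(\Lambda(Z^{i+j}))_{0\le i,j<s},\qquad C':=(\Lambda'(Z^{i+j}))_{0\le i,j<s'}.$$
At a point with $|T(x)|=s$, the value of $\det C$ is the square of a Vandermonde determinant with distinct nodes. So $\det C\neq0$, and likewise $\det C'\ne0$. Their product has degree at most $2kh^2<e$. It is therefore nonzero modulo $(X-a)^e$.

List the $s+s'$ polynomials
$$(Z^e+1)Z^i\quad(0\le i<s),\qquad Z^eZ^i\quad(0\le i<s')$$
as $f_1,\dots,f_{s+s'}$. Their pairwise products have degree at most $\ell_0$, so we may form the matrix $\Gamma:=((\Lambda+\Lambda')(f_if_j))_{i,j}$.

Reduce $\Gamma$ modulo $(X-a)^e$. Mixed products are multiples of both $Z^e$ and $Z^e+1$, so the off-diagonal blocks vanish. Since $(Z^e+1)^2=Z^{2e}+1$, the diagonal blocks reduce to $C$ and $C'$. Hence $\det\Gamma$ is a nonzero polynomial. Its degree is at most $2h\cdot k\ell_0\le20k^2h^3$.

Let $x\in P$ satisfy $\det\Gamma(x)\ne0$, and write $f(z):=(f_i(z))_i$. In characteristic two,
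$$\Gamma(x)=\sum_{z\in T(x)\triangle T'(x)}f(z)f(z)^\top .$$
Comparing ranks gives $|T(x)\triangle T'(x)|\ge s+s'\ge|T(x)|+|T'(x)|$. The two sets are therefore disjoint. ■

**Proposition 3.2.** *Let $M$ be an exact cover system with $k$ columns, and let $K$ be a positive integer. There are $n=O(k^{15}K^6)$, a subspace $\mathcal W\subset\mathbb F_2^n$, a linear map $\lambda:\mathbb F_2^n\to\mathbb F_2^k$, and costs $c_j$ that are reciprocals of integers at most $n$, such that:*

1. *every solution of $M$ equals $\lambda(y)$ for some $y\in\mathcal W$ of cost at most $1$;*
2. *if $y\in\mathcal W$ has cost at most $K/4$, then $\lambda(y)$ is a sum modulo two of at most $K$ solutions of $M$.*

*Proof.* Put $h:=kK$, and let $|\mathbb F|$ be the least power of two exceeding $20k^7K^3$. Choose distinct elements $a_1,\dots,a_k\in\mathbb F$. Call two distinct columns *adjacent* if some row of $M$ contains both.

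A vector $y$ is the incidence vector of tables $T_0,T_1,\dots,T_k$, so $n=(k+1)|\mathbb F|^2$. Entries of $T_0$ cost $1/(2|\mathbb F|)$, and all other entries cost $1/(2k|\mathbb F|)$. Let $\mathcal W$ be defined by the following linear conditions:

- For every row $J$ of $M$ and every $x$, the set $T_0(x)$ is the symmetric difference of the sets $T_i(x)$, $i\in J$.
- For $i\in[k]$, the table $T_i$ is pinned to $1$ at $a_i$, and to $0$ at $a_j$ for every $j$ adjacent to $i$.

Let $\lambda(y)_i:=|T_i(0)| \bmod 2$.

Given a solution $\omega$, take a polynomial $Q$ of degree less than $k$ with $Q(a_i)=\omega_i$ for all $i$. Set $T_0(x):=\{Q(x)\}$. Set $T_i:=T_0$ if $\omega_i=1$, and let $T_i$ be empty otherwise. This vector lies in $\mathcal W$, has cost at most $1$, and is mapped to $\omega$. This proves the first claim.

For the second, let $y\in\mathcal W$ have cost at most $K/4$. The average over $x$ of
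$$|T_0(x)|+\frac1k\sum_{i\in[k]}|T_i(x)|$$
is at most $K/2$. So this quantity is at most $K$ on a set $P$ with $|P|\ge|\mathbb F|/2>10k^7K^3$. On $P$ we have $|T_0(x)|\le K$ and $|T_i(x)|\le h$.

Apply Lemma 3.1 to each adjacent pair $i,j$, with $T=T_j$, $T'=T_i$, and $a=a_i$. In total it excludes at most $\binom k2\cdot20k^2h^3\le10k^7K^3$ points. Hence there is an $x\in P$ at which the sets of any two adjacent columns are disjoint.

For every row $J$, the sets $T_i(x)$ with $i\in J$ then partition $T_0(x)$. So each $z\in T_0(x)$ defines a solution $\omega^z$ of $M$, where $\omega^z_i=1$ if and only if $z\in T_i(x)$. Every column lies in some row, so $T_i(x)\subset T_0(x)$ for all $i$. Therefore
$$\sum_{z\in T_0(x)}\omega_i^z=|T_i(x)|\equiv|T_i(0)|\equiv\lambda(y)_i\pmod2. \qquad ■$$

Now take a pair as in (H) and identify $\{0,1\}^m$ with the field $\mathbb F_{2^m}$. Define
$$E(\xi):=(1,\xi,\dots,\xi^{K-1})\in\mathbb F_2^{Km},\qquad\Omega:=\{(E(\xi),\beta):\beta\in\{0,1\},\ \xi\in L_\beta\}.$$

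**Lemma 3.3.** *The vector $(0,1)$ is not a sum of at most $K$ elements of $\Omega$.*

*Proof.* By the Vandermonde determinant, any $K$ or fewer distinct vectors $E(\xi)$ are linearly independent. If the first components of the summands cancel, each $\xi$ thus occurs an even number of times. Since $L_0$ and $L_1$ are disjoint, $\xi$ determines $\beta$. So the last components cancel too. ■

*Proof of Theorem 1.2.* The map $E$ has circuits of size $K m^{O(1)}$. Hence there is an integer constant $\kappa$ such that, for all $m\ge2$ and all $K$, the set $\Omega$ is a coordinate projection of the solution set of an exact cover system with $k\le Km^\kappa$ columns. Take $K:=m^{15\kappa}$ and apply Proposition 3.2. Then $n=O(K^{22})$.

Let $H$ be the binary matrix whose first rows are independent equations for $\mathcal W$ and whose last $Km+1$ rows compute the projection of $\lambda$. Let $q$ be its number of rows, so $q\le2n$. To ensure feasibility, append the column $e_q$ with cost $K$ and increase $n$ by one. Proposition 3.2 and Lemma 3.3 give two facts:

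- For $\xi\in L_\beta$, some binary $y$ of cost at most $1$ satisfies $Hy\equiv(0,E(\xi),\beta)\pmod 2$.
- Every $y\in\mathbb Z^n_+$ with $Hy\equiv e_q\pmod2$ has cost greater than $K/4$.

For the second fact, note that reducing $y$ modulo two does not increase its cost.

*The first class.* Take $R:=H/2$, $b:=e_q/2$, and $u(\xi):=(0,E(\xi),0)/2$. Since $u(\xi)\equiv-u(\xi)$ modulo $\mathbb Z^q$, condition (3) holds. Moreover $\operatorname{opt}>K/4$.

*The second class.* Introduce variables $w_1,\dots,w_{q-1}\in\mathbb Z_+$ of cost $1/(nq)$ each. Choose an integer $B\ge2$ that exceeds $|(Hy)_i-2w_i|$ for all $i<q$ and all $(y,w)\geq 0$ of cost at most $K/4$. It can be chosen polynomial in $m$. Put
$$\varphi(v):=\frac{1}{2B^{q-1}}\sum_{i<q}v_iB^{i-1}$$
and consider the single row
$$\tfrac12(Hy)_q+\varphi(Hy)-2\varphi(w)\in\tfrac12+\mathbb Z. \tag{5}$$
It is feasible because of the appended column.

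Suppose a solution has cost at most $K/4$. The number $\varphi(Hy)-2\varphi(w)$ lies in $\frac12\mathbb Z$ and has absolute value less than $\frac12$, so it is zero. Its digits $(Hy)_i-2w_i$ have absolute value less than $B$, so they all vanish. Then (5) gives $Hy\equiv e_q\pmod 2$, contrary to the second fact.

Let $u(\xi):=\varphi(0,E(\xi),0)$, and take $y$ as in the first fact. For $\xi\in L_0$, the choice $w_i:=\lfloor(Hy)_i/2\rfloor$ makes the left side of (5) congruent to $u(\xi)$ modulo $1$. For $\xi\in L_1$, the choice $w_i:=\lceil(Hy)_i/2\rceil$ makes it congruent to $\frac12-u(\xi)$. In both cases the total cost is at most $2$. After halving all costs, (3) holds and $\operatorname{opt}>K/8$.

In both classes the instance and the circuit for $u$ have size polynomial in $m$. By Lemma 2.2 and (H), $z_{p(|I|)}(I)\le4$ for infinitely many $m$. For these $m$ we have $\operatorname{opt}(I)\ge (K/32)\,z_{p(|I|)}(I)$. The number of variables is $O(K^{22})$, so its $25$th root is at most $K/32$ for large $m$. ■

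**Remark 3.4.** *For an instance of the first class, one Gomory cut gives a bound of at least $\operatorname{opt}(I)/n$.*

*Proof.* Let $\gamma$ be the least cost such that $2b$ lies in the $\mathbb F_2$-span of $\{2r_j:c_j\le\gamma\}$. Then $\operatorname{opt}(I)\le n\gamma$. By minimality of $\gamma$, some $a\in\{0,1\}^q$ makes $2a^\top b$ odd and makes $2a^\top r_j$ even whenever $c_j<\gamma$. The cut of $\pi(r):=2\operatorname{dist}(a^\top r,\mathbb Z)$ has binary coefficients and involves only variables with $c_j\ge\gamma$. It implies $c^\top y\ge\gamma$. ■

## 4 Constructing a Facet with a Unique Maximal $S$-Free Set

We now prove Theorem 1.4. Recall that a closed convex set is *$S$-free* if its interior misses $S$. If it is a neighborhood of the origin and equals $\{r:\rho(r)\le1\}$ for a finite sublinear $\rho$, then $\rho$ is a cut-generating function for $X$ [CCD+15]. We say that the set generates the cuts of $\rho$.

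Index the $k^2$ coordinates by the nodes $i\in[k]$ and by the triples $ij\tau$ with $i<j$ and $\tau=\pm1$. The matrix $R$ has the *node columns* $\pm e_i$ and the *pair columns*
$$\sigma k\,e_{ij\tau}+\varepsilon(e_i-\tau e_j),\qquad\sigma,\varepsilon\in\{\pm1\}.$$
Let $c$ equal $1/(2k-1)$ on node columns and $2/(2k-1)$ on pair columns. Put $L:=k(2k-1)$. The set $P:=\{a:R^\top a\le Lc\}$ is described by

$$|a_i|\le k,\qquad k|a_{ij\tau}|+|a_i-\tau a_j|\le2k. \tag{6}$$

It is bounded, so $\operatorname{cone}R=\mathbb R^q$. For $v\in\{\pm1\}^q\subset S$, define $a(v)\in P$ by
$$a(v)_i:=kv_i,\qquad a(v)_{ij\tau}:=(1+\tau v_iv_j)\,v_{ij\tau},$$
and let
$$\rho^*(r):=\frac1L\max_{v\in\{\pm1\}^q}a(v)^\top r.$$

**Lemma 4.1.** *For $v\in\{\pm1\}^q$, the maximum of $v^\top a$ over $P$ equals $L$ and is attained only at $a(v)$.*

*Proof.* We have $|a_i-a_j|+|a_i+a_j|\ge|a_i|+|a_j|$. With (6), this gives
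$$v^\top a\le\|a\|_1\le\sum_i|a_i|+\sum_{i<j}\Big(4-\frac{|a_i|+|a_j|}k\Big)=\frac1k\sum_i|a_i|+2k(k-1)\le L.$$
Equality forces $a_i=kv_i$. It then forces $v_{ij\tau}a_{ij\tau}=2-|v_i-\tau v_j|=1+\tau v_iv_j$. Conversely, $v^\top a(v)=L$. ■

**Lemma 4.2.** *The function $\rho^*$ is the least cut-generating function whose coefficients on $R$ are at most $c$.*

*Proof.* For $s\in S$ with sign vector $v$ we have $a(v)^\top s\ge\|a(v)\|_1=L$. So the sublinear function $\rho^*$ is at least $1$ on $S$, and it is a cut-generating function. Its coefficients are at most $c$ because $a(v)\in P$.

Let $\rho$ be any cut-generating function with coefficients at most $c$. Fix $r\in\mathbb R^q$ and $v\in\{\pm1\}^q$. By Lemma 4.1, the point $a(v)$ still maximizes $(v-\eta r)^\top a$ over the polytope $P$ for small $\eta>0$. Linear programming duality gives $x\ge0$ with
$$Rx+\eta r=v,\qquad c^\top x=1-\eta\,a(v)^\top r/L.$$
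Validity of $\rho$ for the matrix $[R,r]$ gives $c^\top x+\eta\rho(r)\ge1$. Hence $\rho(r)\ge a(v)^\top r/L$. Since $v$ was arbitrary, $\rho\ge\rho^*$. ■

**Lemma 4.3.** *The inequality $c^\top x\ge1$ defines a facet of $\operatorname{conv}X(R,S)$.*

*Proof.* It is valid by Lemma 4.2. The hull is full-dimensional because $X\ne\emptyset$ and $X+2\mathbb Z^n_+\subset X$. Suppose $d^\top x=d_0$ holds at all points of $X$ with $c^\top x=1$. We show that $(d,d_0)$ is a multiple of $(c,1)$.

Let $J(v)$ be the set of columns whose inequality in $P$ is tight at $a(v)$. It contains the node columns $v_ie_i$. Of the four columns of a triple $ij\tau$, it contains

- the two with $\sigma=v_{ij\tau}$, if $v_i=\tau v_j$;
- the two with $\varepsilon=v_i$, if $v_i=-\tau v_j$.

By Lemma 4.1, $v$ is interior to the cone of the columns in $J(v)$. So these columns span $\mathbb R^q$, and $v$ is a strictly positive combination of them. Every $x\ge0$ supported on $J(v)$ with $Rx=v$ satisfies $c^\top x=1$. It follows that $d$ annihilates every linear dependence among these columns. Hence there is a unique $z(v)\in\mathbb R^q$ with
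$$d_l=z(v)^\top r_l\ \text{ for }l\in J(v),\qquad\text{and then}\quad d_0=z(v)^\top v.$$

The node columns show that $z(v)_i$ depends only on $v_i$, say $z(v)_i=\alpha_i+\gamma_iv_i$. Take $\tau=1$, $v_{ij\tau}=1$, and $v_i=v_j$. Subtracting the equations of the two tight columns shows that $z(v)_i-z(v)_j$ is the same for $v_i=v_j=1$ as for $v_i=v_j=-1$. Thus $\gamma_i=\gamma_j$.

For the equation $(c,1)$ we have $z(v)=a(v)/L$, whose common value of $\gamma_i$ is nonzero. After subtracting a multiple of $(c,1)$ we may therefore assume that all $\gamma_i$ vanish. The node coordinates of $z(v)$ are now constant.

Consequently each column of a triple $ij\tau$ prescribes a single value of $z(v)_{ij\tau}$ for all $v$ at which it is tight. Two columns with the same $\sigma$, or with the same $\varepsilon$, are tight together for some $v$. So the four values agree, and $z(v)=z$ is constant. From $z^\top v=d_0$ for all sign vectors we get $z=0$ and $d_0=0$. Every column is tight for some $v$, so $d=0$. ■

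*Proof of Theorem 1.4.* Take the facet of Lemma 4.3. The cut of $\rho^*$ is valid and dominates it, so the two coincide. By Lemma 4.2, $\rho^*$ is minimal and is the only minimal function that generates the facet.

Given a graph on $[k]$, let $r$ be the sum of the vectors $e_{ij,-1}$ over its edges. Then $L\rho^*(r)$ is the maximum over $v$ of $\sum(1-v_iv_j)$, summed over the edges. This is twice the size of a maximum cut. Evaluating $\rho^*$ is therefore NP-hard.

Let $W:=\operatorname{conv}\{a(v):v\in\{\pm1\}^q\}$. It is symmetric about the origin. Flipping $v_{ij\tau}$ when $v_i=\tau v_j$, and then flipping $v_i$, shows that it is full-dimensional. So $V:=\{r:\rho^*(r)\le1\}$ is the polar polytope of $W/L$. It is $S$-free, and its gauge is $\rho^*$.

By Lemma 4.2, every $S$-free neighborhood of the origin whose cut dominates $c^\top x\ge1$ is contained in $V$. This applies in particular to any $S$-free convex set containing $V$, since its gauge is at most $\rho^*$. Hence $V$ is maximal, and no other maximal set generates the facet.

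On the face of $W$ that maximizes $\sum a_{ij\tau}$, the vertices satisfy $a_{ij\tau}=1+\tau v_iv_j$, and all sign patterns of the nodes occur. Projecting this face to the coordinates with $\tau=-1$ gives twice the cut polytope of the complete graph on $k$ nodes. That polytope has linear extension complexity $2^{\Omega(k)}$ [FMP+15] and semidefinite extension complexity $2^{k^{\Omega(1)}}$ [LRS15]. Neither quantity increases when passing to a face or a projection. Both are invariant under polarity, which transposes the slack matrix [Yan91, GPT13]. The same lower bounds therefore hold for $V$. ■

Every finite description of $\operatorname{conv}X(R,S)$ by nonnegativity and cuts from minimal functions must thus use $\rho^*$. The nonminimal function of [CWY15] produces the same facet from a linear program with $4k^2-2k$ variables.
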